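\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Log-concavity and Unimodality of Two-Parameter\\ Mixtures of Beta Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A non-negative function $f$ on an interval is \emph{unimodal} if $f(x_2)\ge\min\{f(x_1),f(x_3)\}$ whenever $x_1<x_2<x_3$. It is \emph{log-concave} if $\log f$ is concave, which is a stronger property. We call a measure on the plane log-concave if it is a point mass or has a log-concave density, either with respect to area or with respect to length on a line.

The log-concave Beta densities are
\[
b_{s,t}(x)=w(s,t)\,x^s(1-x)^t,\qquad w(s,t)=\frac{\Gamma(s+t+2)}{\Gamma(s+1)\Gamma(t+1)},
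\]
where $(s,t)$ ranges over the quadrant $Q=[0,\infty)^2$. A probability measure $\alpha$ on $Q$ defines the mixture
\[
f_\alpha(x)=\int_Q b_{s,t}(x)\,d\alpha(s,t),\qquad 0<x<1.
\]

Pr\'ekopa's theorem \cite{prekopa} handles mixtures whose kernel is jointly log-concave in the argument and the parameter; see also Lynch \cite{lynch} and Block et al.~\cite{block}. The Beta kernel lacks this property. Mu \cite{mu} nevertheless proved that $f_\alpha$ is log-concave when $\alpha$ is log-concave and lies on a line $s+t=M$ with $M>1$. Related results concern Bernstein-type and Beta operators \cite{goodman,bs,bls}, normal variance-mean mixtures \cite{yu}, and multivariate lattice weights \cite{bh,cw}. To our knowledge, none of them covers Beta mixtures in which both parameters vary freely.

We determine how far the restriction $s+t=M$ can be relaxed. For log-concavity there is only exponentially little room:

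\begin{theorem}
For $M>1$, let $\epsilon(M)$ be the supremum of those $\epsilon\ge0$ such that $f_\alpha$ is log-concave for every log-concave probability measure $\alpha$ on the strip $\{(s,t)\in Q: M\le s+t\le M+\epsilon\}$. As $M\to\infty$,
\begin{equation}\label{width}
\epsilon(M)\sim\sqrt{\frac{8M^3}{2^M\log M}}.
\end{equation}
\end{theorem}

The counterexamples are exponential densities on the segment from $(0,M)$ to $(M+\epsilon,0)$. For unimodality, the restriction can be dropped altogether:

\begin{theorem}
If $\alpha$ is any log-concave probability measure on $Q$, then $f_\alpha$ is unimodal.
\end{theorem}

Mu suggests that an improvement of his theorems would need a condition on the weights other than log-concavity. For unimodality we give such a condition, with the best possible exponent:

\begin{theorem}
Consider probability measures $\alpha$ with compact support in $[2,\infty)^2$ such that $[(s+t)(s+t+1)]^k\,d\alpha$ is log-concave. If $k=1$, then $f_\alpha$ is always unimodal. For every $k>1$, the number of local maxima of $f_\alpha$ can be arbitrarily large.
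\end{theorem}

Theorem 2 has the following consequences.

\begin{cor}
Suppose the parameters $(a,b)$ of an i.i.d.\ $Beta(a,b)$ sample have a proper log-concave prior on $[1,\infty)^2$. Then the posterior predictive density is unimodal, whatever the observations in $(0,1)$. Also, a mixture of Gamma densities is unimodal if the shape $a\ge1$ and the rate $\tau>0$ have a jointly log-concave distribution.
\end{cor}

When the parameters are scaled to infinity, Theorem 2 becomes the unimodality of $S/(S+T)$ for a positive log-concave vector $(S,T)$, which follows from a theorem of Ball \cite{ball}. At finite scale, Theorem 1 shows that there is almost no slack near the lines $s+t=M$. Our proofs therefore rest on an exact formula, Lemma 3, which is valid on every line that misses the origin.

\section{Proof of the Theorems}

We begin with four lemmata. Throughout, $\nu$ is a probability law with compact support in $Q$, and $(S,T)\sim\nu$ has mean $(m_1,m_2)$. All three theorems concern the inequality
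\begin{equation}\label{L}
\Var(uS-vT)\le u^2m_1+v^2m_2\qquad(u,v>0).
\end{equation}
We call $\nu$ \emph{admissible} if $d\nu/w$ is log-concave. H\"older's inequality applied to the Beta integral shows that $w$ is log-concave, so admissible laws are log-concave.

\begin{lemma}
Let $h$ be positive and continuous on the support of $\nu$, and let $d\nu/h$ be log-concave. Suppose \eqref{L} fails for some $u,v$. Then it fails for a law $\nu'$ on a segment in that support, such that $d\nu'/h$ is log-concave and $uS-vT$ has the same mean under $\nu'$ as under $\nu$.
\end{lemma}

\begin{proof}
Put $U=us-vt-\E(uS-vT)$, $g_1=hU$ and $g_2=h(U^2-u^2s-v^2t)$. The normalization $\mu$ of $d\nu/h$ satisfies $\int g_1\,d\mu=0<\int g_2\,d\mu$. We may assume that its support has positive area.

Rotate a line that bisects this area. By continuity, in some position $g_1$ integrates to zero on both halves. Condition $\mu$ on the half where $g_2$ has the larger mean, and repeat. A subsequence of the resulting measures converges weakly to a log-concave measure $\mu'$ \cite{borell}. It is carried by a convex set of area zero, and $\int g_1\,d\mu'=0<\int g_2\,d\mu'$. Take $d\nu'\propto h\,d\mu'$.
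\end{proof}

This is the localization method of Payne and Weinberger \cite{pw} and Lov\'asz and Simonovits \cite{ls}. The next lemma is also standard; see Whitt \cite{whitt}.

\begin{lemma}
Let $g_0$ be a positive density on an interval. Let $g$ be a density on a bounded subinterval, with the same mean, such that $g/g_0$ is log-concave. Then the variance of $g$ is at most that of $g_0$. In particular, a log-concave random variable $Z$ on $[0,1]$ with mean $\zeta$ has $\Var Z\le\zeta(1-\zeta)/3$.
\end{lemma}

\begin{proof}
Unless the densities agree almost everywhere, $\{g>g_0\}$ is an interval with endpoints $s_1<s_2$. Then $\int(s-s_1)(s-s_2)(g-g_0)\,ds\le0$, which is the first claim.

For the second we may thus assume that $Z$ has density proportional to $e^{\theta z}$. Let $Y=Z-\frac12$. Integrating the derivative of $z(1-z)(z-\zeta)e^{\theta z}$ gives
\[
\zeta(1-\zeta)-3\Var Z=\theta\Cov(Y^2,Y)=\Cov\big(Y^2,\ \theta|Y|\tanh(\theta|Y|)\big).
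\]
The last covariance is non-negative, since both arguments increase with $|Y|$.
\end{proof}

Now fix $c>0$ and $\gamma\in\mathbb R$, and consider the line $t=t(s)=c-\gamma s$. It lies in $Q$ for $0\le s\le d$, where $d=c/\gamma$ if $\gamma>0$ and $d=\infty$ otherwise. Write $N=N(s)=s+t(s)$ and define
\[
p(s)=\frac{c\,\Gamma(N)}{\Gamma(s+1)\Gamma(t+1)}=\frac{c\,w(s,t)}{N(N+1)},\qquad V(s)=\frac{s\,t\,N}{c^2}.
\]
Then
\begin{equation}\label{V}
\frac1{V(s)}=\frac1s+\frac{\gamma^2}{t}-\frac{(1-\gamma)^2}{N}.
\end{equation}
For an admissible law on this line, the density of $S$ divided by $p$ is log-concave, because $N(N+1)$ is.

To each $z\in(0,d)$ we attach $x=z/N(z)$, $y=1-x$ and $\theta=\log x-\gamma\log y$, and we put
\[
p_z(s)=p(s)x^sy^{t(s)}=y^cp(s)e^{\theta s},\qquad \Phi(z)=\int_0^dp_z(s)\,ds.
\]
Direct differentiation gives
\begin{equation}\label{diff}
\frac{d\theta}{dz}=\frac1{V(z)},\qquad \frac{d\log y^c}{dz}=-\frac z{V(z)},\qquad \frac{\partial p_z(s)}{\partial z}=\frac{s-z}{V(z)}\,p_z(s).
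\end{equation}

\begin{lemma}
Let $\rho$ be a positive random variable with $\Pr(\rho>u)=(1+u)^{-c}$. Define
\[
H(u)=\int_u^\infty\frac{dv}{v^2+\pi^2},\qquad \sigma(\rho)=\log\rho-\gamma\log(1+\rho),\qquad A(\theta)=\E H(\theta-\sigma(\rho)),
\]
and let $r(z)=y^cA(\theta)$. Then
\[
\Phi=1-r-\tilde r.
\]
Here $\tilde r=0$ if $\gamma\le0$. If $\gamma>0$, then $\tilde r$ is obtained from $r$ by exchanging the two coordinates, that is, by replacing $(c,\gamma,z)$ with $(d,1/\gamma,t(z))$.
\end{lemma}

\begin{proof}
Let $\Theta(\xi)=\log\xi-\gamma\log(1-\xi)$, with principal branches. Then $\Theta(x)=\theta$ and $\Theta'(x)=c/(xyN(z))>0$. Fix $\xi_0\in(x,1)$ with $\Theta(\xi_0)>\theta$, and let $L$ be the upward line $\operatorname{Re}\xi=\xi_0$. Cauchy's Beta integral \cite[(5.12.8)]{dlmf} states that
\[
\frac1{2\pi i}\int_L\xi^{-a}(1-\xi)^{-b}\,d\xi=\frac{\Gamma(a+b-1)}{\Gamma(a)\Gamma(b)}\qquad(a+b>1).
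\]
Apply it with $(a,b)=(s+1,t)$ and $(s,t+1)$. Since $t+\gamma s=c$, we obtain
\[
p_z(s)=\frac1{2\pi i}\int_L\Big(\frac y{1-\xi}\Big)^ce^{s(\theta-\Theta(\xi))}\,\Theta'(\xi)\,d\xi.
\]

If $\gamma>0$, the integrand is $O(|\xi|^{-1-\min(c,d)})$ uniformly in $s$. If $\gamma\le0$, then $\operatorname{Re}\Theta\ge\Theta(\xi_0)>\theta$ on $L$, so it is $O(|\xi|^{-1-c})$ times an exponentially decaying function of $s$. In both cases we may integrate in $s$ first. This gives $\Phi=J-\tilde J$, where
\[
J=\frac1{2\pi i}\int_L\Big(\frac y{1-\xi}\Big)^c\frac{\Theta'\,d\xi}{\Theta-\theta},\qquad
\tilde J=\frac1{2\pi i}\int_L\Big(\frac x\xi\Big)^d\frac{\Theta'\,d\xi}{\Theta-\theta},
\]
and $\tilde J$ is absent when $\gamma\le0$.

For $\gamma>0$, the only zero of $\Theta-\theta$ in the slit plane is $x$. Indeed, $\operatorname{Im}\Theta$ has the sign of $\operatorname{Im}\xi$, and $\Theta$ increases on $(0,1)$. For $\gamma\le0$, the only zero to the left of $L$ is $x$. This follows from Rouch\'e's theorem, since $e^\Theta=\xi(1-\xi)^{-\gamma}$ has one zero there and has modulus greater than $e^\theta$ on $L$ and near infinity.

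We now fold $L$ onto the two sides of the negative axis, where $\Theta(-u)=\sigma(u)\pm i\pi$. The pole at $x$ has residue $1$. A circle of small radius $R$ about the origin contributes $O(1/|\log R|)$. Arcs of large radius $R$ contribute $O(R^{-c})$, because $\Theta-\theta$ stays away from zero on them. Hence
\[
J=1-y^c\int_0^\infty\frac{(1+u)^{-c}\sigma'(u)}{(\theta-\sigma(u))^2+\pi^2}\,du=1-y^cA(\theta),
\]
where the last step is an integration by parts.

The substitution $\xi\mapsto1-\xi$ turns $\tilde J$ into minus the integral $J$ for the exchanged coordinates, taken along a line to the left of the pole $y$. The same deformation, now without a residue, gives $\tilde J=\tilde r$.
\end{proof}

For $\gamma\le0$, the sum of $p_z$ over the non-negative integers equals $1$. This is Lambert's generalized binomial series \cite[(5.60)]{gkp}, and $V$ is the variance function of the corresponding lattice family, see Letac and Mora \cite{lm}. Lemma 3 measures the error made by integrating instead of summing. Remainders of this kind appear in Ramanujan's formula for $\int_0^\infty x^s\,ds/\Gamma(s+1)$ \cite{hardy} and in the fractional binomial theorem of Hara and Hino \cite{hh}.

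\begin{lemma}
(a) Let $0\le s_0<d$ and $\Psi(z)=\int_{s_0}^dp_z(s)\,ds$. Suppose $S$ has density proportional to $p_z$ on $(s_0,d)$, and let $m$ be its mean. Then, for some $\zeta$ between $z$ and $m$,
\begin{equation}\label{id}
\delta:=m-z=V(z)\frac{\Psi'}{\Psi},\qquad
V(m)-\Var S=\Big(1+\frac{V''(\zeta)}2\Big)\delta^2-V(z)^2\frac{\Psi''}{\Psi}.
\end{equation}
(b) Suppose $V''\ge-2$ on $(0,d)$. Then $r$ and $\tilde r$ are convex in $z$, and every $m\in(0,d)$ is the mean of some $p_z/\Phi(z)$. Moreover, if $S$ has mean $m$ and a density $g$ with bounded support in $[0,d]$ such that $g/p$ is log-concave, then $\Var S\le V(m)$.
\end{lemma}

\begin{proof}
The formula for $\delta$ follows from \eqref{diff}. With $V$ evaluated at $z$,
\[
\Var S=\frac{dm}{d\theta}=V(1+\delta')=V+V'\delta+V^2\frac{\Psi''}{\Psi}-\delta^2.
\]
Subtracting this from the Taylor expansion of $V(m)$ about $z$ proves (a).

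For (b), we use \eqref{diff} to find $Vr'=y^c(A'-zA)$ and
\begin{equation}\label{rpp}
V^2r''=y^c\big[A''-(2z+V')A'+(z^2-V+zV')A\big].
\end{equation}
Since $H>0$ and $|H''|\le-H'/\pi$, we also have $A>0$ and $|A''|\le-A'/\pi$. From $V(0)=0$, $V'(0)=1$ and $V''\ge-2$ we get $2z+V'\ge1$. The first two terms in the bracket therefore have a non-negative sum, and
\begin{equation}\label{rlow}
V^2r''\ge y^c(z^2-V+zV')A=y^cA\int_0^zu\,(2+V''(u))\,du\ge0.
\end{equation}
Exchanging the coordinates replaces $z$ by $t(z)$ and $V$ by $\gamma^2V$, so it preserves $V''$. Thus $\tilde r$ is convex as well, and $\Phi$ is concave.

If $\gamma>0$, then $\theta$ runs over $\mathbb R$, so every mean is attained. If $\gamma\le0$, the mean tends to $0$ as $z\to0$. It is also at least $z$, because a positive concave function on a half-line is non-decreasing. So every mean is attained in this case too. The last claim now follows from \eqref{id} and Lemma 2.
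\end{proof}

The hypothesis of (b) holds whenever $\gamma\le0$, since $V$ then has non-negative coefficients. For $\gamma>0$, the function $V''$ is affine with
\begin{equation}\label{ends}
V''(0)=\frac2c-\frac4d,\qquad V''(d)=\frac2d-\frac4c.
\end{equation}
In particular, the hypothesis holds when $c,d\ge2$.

\bigskip
\noindent\textbf{Proof of Theorem 1:} Fix $0<\kappa<1$, and put
\[
\eta=\frac{8}{2^M\log M},\qquad\epsilon_0=\sqrt{M^3\eta}.
\]
We show that, for large $M$, log-concavity can fail when $\epsilon=(1+\kappa)\epsilon_0$ and always holds when $\epsilon=(1-\kappa)\epsilon_0$.

For $x_0\in(0,1)$, the law $d\nu\propto b_{s,t}(x_0)\,d\alpha$ is admissible exactly when $\alpha$ is log-concave. Differentiation gives
\[
(\log f_\alpha)''(x_0)=\Var(uS-vT)-u^2m_1-v^2m_2,\qquad u=\frac1{x_0},\quad v=\frac1{1-x_0}.
\]
Since \eqref{L} is homogeneous in $(u,v)$, the question is whether every admissible law on the strip satisfies \eqref{L} for all $u,v>0$. Consider a non-degenerate law on a line with $\gamma>0$, and write $m=m_1$. Then $\Var(uS-vT)=(u+\gamma v)^2\Var S$. By the Cauchy--Schwarz inequality and its case of equality, \eqref{L} holds for all $u,v>0$ if and only if
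\begin{equation}\label{crit}
\frac1{\Var S}\ge\frac1m+\frac{\gamma^2}{t(m)}=\frac1{V(m)}+\lambda,\qquad\text{where }\lambda=\frac{(1-\gamma)^2}{N(m)}.
\end{equation}

\medskip
\emph{Estimates for $\Phi$.} The following estimates are uniform over lines with $|c-M|\le1/M$ and $|d-M|\le1/M$. On such lines $N=M+O(1/M)$, $V''\sim-2/M$ and $|V'|\le2$. Also $V(z)\sim zy$ and $z^2-V+zV'\sim z^2$. Call $z$ \emph{central} if $1/3\le x\le2/3$. In that case $\theta=O(1)$.

Outside an event of probability $O(e^{-\sqrt{\log M}})$, we have $|\log(M\rho)|\le\sqrt{\log M}$. For central $z$ this gives $\theta-\sigma(\rho)\sim\log M$. Since $H$ and $H'$ are bounded and $H(u)\sim1/u$ as $u\to\infty$, we obtain
\[
A(\theta)\sim\frac1{\log M},\qquad |A'(\theta)|+|A''(\theta)|=O\Big(\frac1{\log^2M}\Big).
\]
So \eqref{rpp} gives $r''\sim y^{M-2}/\log M$ for central $z$. As $A$ is decreasing, \eqref{rlow} extends the lower bound to all $x\le2/3$. Adding the symmetric estimates for $\tilde r$, we have
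\begin{align}
-\Phi''&\sim\frac{x^{M-2}+y^{M-2}}{\log M}&&\text{for central }z,\label{cen}\\
-\Phi''&\ge(1-o(1))\frac{\max(x,y)^{M-2}}{\log M}&&\text{for all }z.\label{all}
\end{align}
Together these imply that $-\Phi''\ge(1-o(1))\eta$ for all $z$, and that $-\Phi''\sim\eta$ when $x=1/2$. For central $z$, the formulas for $r$ and $Vr'$ also show that $\Phi\to1$ and $\delta=O(M\max(x,y)^M)$.

\medskip
\emph{The example.} Let $\epsilon=(1+\kappa)\epsilon_0$, $c=M$ and $d=M+\epsilon$. Choose $z$ with $x=1/2$. Under the density $p_z/\Phi$ we have $V(m)\sim M/4$ and $\delta^2=o(\eta)$, so \eqref{id} gives
\[
\frac1{\Var S}=\frac1{V(m)}+(1+o(1))\eta.
\]
But $\lambda\sim\epsilon^2/M^3=(1+\kappa)^2\eta$. Thus \eqref{crit} fails by at least $\kappa\eta$.

It remains to make this law admissible. Let $\phi(s)$ be $\log[N(s)(N(s)+1)]$ minus its tangent line at $m$, and let $\nu$ have density proportional to $p_ze^\phi$. This is $w$ times an exponential, so $\nu$ is admissible. Moreover,
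\[
|\phi(s)|=O\big(\epsilon^2M^{-4}(s-m)^2\big)=O\big(\eta M^{-1}(s-m)^2\big)=o(1).
\]
The two densities therefore agree up to a factor $1+o(1)$.

A log-concave variable $X$ satisfies $\E X^4\le C(\E X^2)^2$ with an absolute constant $C$ \cite{borell}. Hence $\E(S-m)^4=O(M^2)$ under $\nu$, and so under both laws. It follows that passing to $\nu$ changes the mean by $O(\eta M^{1/2})$ and the variance by $O(\eta M)$. Both sides of \eqref{crit} change by $o(\eta)$, so $\nu$ violates \eqref{L} at some $x_0$. The measure $d\alpha\propto d\nu/b_{s,t}(x_0)$ has an exponential density on the segment, and $(\log f_\alpha)''(x_0)>0$.

\medskip
\emph{Narrower strips.} Let $\epsilon=(1-\kappa)\epsilon_0$. By Lemma 1, it suffices to check \eqref{L} for an admissible $\nu$ on a segment in the strip. Let $\Delta$ and $\Delta'$ be the lengths of the ranges of $S$ and $T$. Then $\Var S\le\Delta m_1$ and $\Var T\le\Delta'm_2$. If $\Delta+\Delta'\le1$, the inequality follows from
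\[
\Var(uS-vT)\le\big(u\sqrt{\Delta m_1}+v\sqrt{\Delta'm_2}\big)^2\le u^2m_1+v^2m_2.
\]

Suppose that $\Delta+\Delta'>1$. Since $s+t$ varies by at most $\epsilon$, the segment has a negative slope $-\gamma$, with $\Delta,\Delta'\ge1/3$ and $|1-\gamma|\le\epsilon/\Delta$. Its line has $c,d=M+O(M\epsilon)$, so the estimates above apply. Also
\begin{equation}\label{lam}
\lambda\le(1-\kappa)^2\,\frac{M^2\eta}{\Delta^2}\le9M^2\eta.
\end{equation}

We claim that it is enough to find $s_0$ and $z$ with three properties: $\nu$ lies in $\{s\ge s_0\}$, the law in Lemma 4(a) has the same mean $m$ as $\nu$, and
\begin{equation}\label{goal}
\lambda\le-(1-\kappa)\Psi''(z).
\end{equation}
Indeed, $|V'|\le2$ implies $V(m)^2\le V(z)^2/(1-\kappa)+4\delta^2/\kappa$. For large $M$ we have $\lambda\le\kappa/8$ and $V''\ge-1$, and Lemma 3 gives $0<\Psi\le1$. Hence, by \eqref{id}, that law satisfies
\[
\lambda V(m)^2\le-V(z)^2\Psi''+\frac{\delta^2}2\le V(m)-\Var S.
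\]
This implies \eqref{crit} for that law, and Lemma 2 transfers it to $\nu$.

Choose $z$ so that $p_z/\Phi$ has mean $m$. If $\Delta\ge M-14$, then \eqref{lam} and $-\Phi''\ge(1-o(1))\eta$ give \eqref{goal} with $s_0=0$. Otherwise the segment cannot meet both $\{s<7\}$ and $\{t<7\}$. By symmetry we may assume that it lies in $\{s\ge7\}$. If $\max(x,y)\ge3/5$, then \eqref{all} and \eqref{lam} again give \eqref{goal} with $s_0=0$.

In the remaining case $0.39M\le m\le0.61M$, and we take $s_0=7$. Write $\Psi=\Phi-q$, where $q(z)=\int_0^7p_z(s)\,ds$. For $s\le7$ and any central $z$, the quantity $p_z(s)$ is of exact order $M^sy^M$. So $q$ lies between positive constant multiples of $M^6y^M$ and $M^7y^M$. By \eqref{diff}, $Vq'=O(Mq)$ and
\[
V^2q''=\int_0^7\big[(s-z)^2-V(z)-V'(z)(s-z)\big]p_z(s)\,ds\sim z^2q.
\]
In particular, the truncated law has mean $z+o(1)$ throughout the central range. We can therefore choose a new central $z$ for which its mean is $m$. There \eqref{cen} yields
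\[
-\Psi''\ge C_1\Big(M^6y^M+\frac{x^M}{\log M}\Big)\ge C_2M^3\eta,
\]
with absolute constants $C_1,C_2>0$. For the last step, use the second term when $2x\ge1+3(\log M)/M$ and the first term otherwise. In view of \eqref{lam}, this proves \eqref{goal} and completes the proof.

\bigskip
\noindent\textbf{Proof of Theorem 2:} We first show that every admissible law with $m_1,m_2>0$ satisfies
\begin{equation}\label{K}
\Var\Big(\frac S{m_1}-\frac T{m_2}\Big)\le\frac1{m_1}+\frac1{m_2}.
\end{equation}
Suppose not, and apply Lemma 1 with $u=1/m_1$ and $v=1/m_2$. The resulting law on a segment has as its mean a positive multiple of $(m_1,m_2)$. By homogeneity, it violates \eqref{K} with its own means. So we need only consider segments.

The left side of \eqref{K} vanishes for a point mass, and also on a line through the origin. After a possible exchange of coordinates, any other segment lies on a line $t=c-\gamma s$ with $c>0$ and $\gamma\le1$. With $m=m_1$, we have
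\[
\frac S{m_1}-\frac T{m_2}=\frac{c\,(S-m)}{m\,t(m)},
\]
so \eqref{K} says exactly that $\Var S\le V(m)$. Lemma 4(b) proves this whenever $V''\ge-2$. By \eqref{ends}, the only remaining case is
\[
0<c\le d<\infty,\qquad c<\frac{2d}{d+1}.
\]

Write $N=N(m)$ and $t=t(m)$. If $N\ge cd/3$, then Lemma 2 gives
\[
\Var S\le\frac{m(d-m)}3\le\frac{m(d-m)N}{cd}=V(m).
\]
Suppose that $N<cd/3$. Since $N\ge c$, this forces $d>3$. Let $\hat p$ and $\hat V$ be the functions for the parallel line with $c+2$ in place of $c$. Both of its intercepts exceed $2$, and
\[
w(s,t(s))=\frac{(t(s)+1)(t(s)+2)}{c+2}\,\hat p(s).
\]
The first factor is log-concave, so Lemma 4(b) gives $\Var S\le\hat V(m)$. By \eqref{V},
\[
\frac1{\hat V(m)}-\frac1{V(m)}=\frac{2(1-\gamma)^2}{N(N+2)}-\frac{2\gamma^2}{t(t+2)}.
\]
Using $\gamma=c/d$ and $(d-c)t=c(d-N)$, we see that this has the sign of
\[
(d-c)^2t(t+2)-c^2N(N+2)=c^2d\Big[d-2N+\frac{2(d-N)}c-2\Big].
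\]
The bounds $N<cd/3$ and $c<2d/(d+1)$ show that the bracket exceeds
\[
\frac d3-\frac{2cd}3+\frac{2d}c-2>\frac{d-3}{3(d+1)}>0.
\]
Thus $\hat V(m)\le V(m)$, and \eqref{K} is proved.

We now deduce unimodality. It is preserved by pointwise limits, so by restricting to large squares we may assume that $\alpha$ has compact support. If $\alpha$ lies on an axis, then $f_\alpha$ is monotone. Otherwise
\[
G(x,y)=\int w(s,t)\,x^sy^t\,d\alpha,\qquad x,y>0,
\]
is smooth and has positive partial derivatives. The law $d\nu\propto w\,x^sy^t\,d\alpha$ is admissible, and $\nabla\log G=(m_1/x,m_2/y)$. Hence $(x/m_1,-y/m_2)$ is tangent to the level curve of $G$. The second derivative of $\log G$ in this direction is the left side of \eqref{K} minus the right side, so it is non-positive. Every level curve is therefore locally the graph of a convex function $y=Y(x)$.

If $f_\alpha'(x_0)=0$, the level curve through $(x_0,1-x_0)$ is tangent to the line $x+y=1$. Near $x_0$ we then have
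\[
f_\alpha(x)=G(x,1-x)\le G(x,Y(x))=f_\alpha(x_0).
\]
So every critical point is a local maximum. If $f_\alpha(x_2)<\min\{f_\alpha(x_1),f_\alpha(x_3)\}$ for some $x_1<x_2<x_3$, the leftmost minimizer on $[x_1,x_3]$ would be a critical point that is not a local maximum. Hence $f_\alpha$ is unimodal.

\bigskip
The conclusion of Theorem 2 cannot be strengthened to the convexity of $f_\alpha^{-a}$ for any $0<a<2/3$. To see this, give the diagonal segment $0\le s=t\le R$ a density proportional to $e^s$. Let $x_0<1/2$ solve $4e\,x_0(1-x_0)=1$. As $R\to\infty$, constant multiples of the mixtures converge on $(0,x_0)$ to
\[
F(x)=\int_0^\infty w(s,s)\,[e\,x(1-x)]^s\,ds.
\]
By Stirling's formula, $w(s,s)$ is of order $4^s\sqrt s$ for large $s$. Thus $F(x)$ is of order $(x_0-x)^{-3/2}$ as $x\uparrow x_0$. A non-negative convex function that tends to zero at $x_0$ is $O(x_0-x)$, so convexity of $F^{-a}$ requires $a\ge2/3$. We leave open whether some larger $a$ works for all log-concave $\alpha$.

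\bigskip
\noindent\textbf{Proof of Theorem 3:} Let $k=1$ and $h=w/[(s+t)(s+t+1)]$. For the laws $d\nu\propto w\,x^sy^t\,d\alpha$, the measure $d\nu/h$ is log-concave. Lemma 1 reduces \eqref{K} to segments in $[2,\infty)^2$, on which $h$ is proportional to $p$. A line of negative slope through such a segment has $c,d\ge2$, so Lemma 4(b) always applies. Unimodality follows from \eqref{K} as before.

Now let $k>1$. Given $\omega>0$, put $a=(k-1)/(16\omega^2)$. For $R\ge2$, let $\alpha_R$ be the law of $(2R,R(U-2))$, where $U$ has density proportional to
\[
\frac{e^{a\sin\omega u}}{u(u+1/R)},\qquad3\le u\le4.
\]
Here $s+t=Ru$. The measure in the theorem has density proportional to $[u(u+1/R)]^{k-1}e^{a\sin\omega u}$. The second derivative of its logarithm is at most $-(k-1)/16+a\omega^2=0$, so the hypothesis holds.

As $R\to\infty$, the Beta components concentrate at $2/U$. The mixtures thus converge weakly to a density proportional to $e^{a\sin(2\omega/x)}$ on $[1/2,2/3]$. Given $n$, take $\omega$ large. We can then find disjoint intervals $I_0<I_1<\dots<I_{2n}$ of equal length such that each odd-numbered one has more limiting mass than its two neighbors. The same inequalities hold for $f_{\alpha_R}$ when $R$ is large, and so $f_{\alpha_R}$ has at least $n$ local maxima.

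\bigskip
\noindent\textbf{Proof of the Corollary:} Each likelihood factor $b_{s,t}(x_i)$ is log-concave in $(s,t)=(a-1,b-1)$. The posterior is therefore log-concave, and Theorem 2 applies to it.

For the second claim, we may assume by truncation that $(a,\tau)$ has compact support in $\{a\ge1,\ \tau>0\}$. For each $x>0$,
\[
\frac1R\,b_{a-1,R\tau}\Big(\frac xR\Big)\longrightarrow\frac{\tau^ax^{a-1}e^{-\tau x}}{\Gamma(a)}\qquad(R\to\infty),
\]
uniformly on that support. The vector $(a-1,R\tau)$ is log-concave, so the Gamma mixture is a pointwise limit of unimodal functions.

\section{Applications}

Mu's theorem applies to a population whose members share one value of $s+t$. Theorem 1 shows that log-concavity is no longer guaranteed once this value varies even slightly: at $M=100$, the right side of \eqref{width} is about $10^{-12}$. Arguments that need only a single peak are much more robust. By Theorem 2, they remain valid under any log-concave heterogeneity in $Q$.

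In Bayesian modeling, the Corollary describes a limitation of the hierarchical Beta model. Many familiar priors are log-concave on $[1,\infty)^2$, including truncated normal priors, products of exponential priors, and uniform priors on convex bodies. Under any of them, no data set produces a predictive density with two separated peaks. Theorem 3 indicates how much a mixing density must depart from log-concavity before such peaks can appear.

\end{document}
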